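# When Two-Point Bayes Risks Add in Signal Parameter Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Brown and Liu bounded the Bayes risk for a signal parameter in Gaussian white noise by an average of two-point Bayes risks. We give conditions under which the average over competing values can be replaced by the sum. For any finite family of equally likely signals, the Bayes risk under squared error lies between $1-4\epsilon$ times this sum and the sum itself, where $\epsilon$ is the minimax probability of misidentifying the signal at half amplitude. The fraction one half cannot be increased. If the minimax risk is small compared with the squared spacing of the parameter values, then $\epsilon$ is small, whatever the signals and their number. For a uniformly distributed delay of an arbitrary square integrable pulse, we obtain two computable lower bounds on the Bayes risk $B$. We also prove $B\ge cJ^{2/3}$, where $J$ is the Brown–Liu integral with a triangular weight and $c$ is a very small absolute constant. No higher power of the lag can be used in that integral.**

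***Index Terms*—Bayes risk, minimax risk, union bound, Ziv–Zakai bound, threshold effect.**

## I. Introduction

SUPPOSE that one member of a known family of signals $s_\theta\in L^2(\mathbb R)$ is observed on the whole line in white noise,

$$dr(t)=s_\theta(t)\,dt+\sigma\,db(t),$$

and that the real parameter $\theta$ is estimated under squared error. When $0\le\theta\le L$, write $B(L)$ for the Bayes risk under the uniform prior and $M(L)$ for the minimax risk. When $\theta$ lies in a finite set $\Theta$ of $n$ points, write $B(\Theta)$ and $M(\Theta)$. Since $B\le M$, all our lower bounds apply to both risks.

Put $\lambda_{xy}=\|s_x-s_y\|/2\sigma$. The Bayes risk for the two-point set $\{x,y\}$ is $(x-y)^2B^*(\lambda_{xy})$, where

$$B^*(\lambda)=\frac12\int\frac{\phi(t-\lambda)\phi(t+\lambda)}{\phi(t-\lambda)+\phi(t+\lambda)}\,dt,\qquad \tfrac12\Phi(-\lambda)\le B^*(\lambda)\le\Phi(-\lambda). \tag{1.1}$$

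Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

In the *location model*, $s_\theta(t)=s(t-\theta)$ for a pulse $s\in L^2(\mathbb R)$. Then $\lambda_{xy}=\lambda(x-y)$ for an even function $\lambda$, and we put $Q=\|s\|^2/\sigma^2$. The *discretized model* has a pulse supported in $[0,W]$ and $\Theta=\{0,W,\dots,(n-1)W\}$, so its signals are orthogonal.

For the location model, Brown and Liu [6, Theorem 3.1 and Corollary 3.2] proved

$$B(L)\ge\frac1L\int_0^Lh^2B^*(\lambda(h))\,dh \tag{1.2}$$

and

$$B(\Theta)\ge\frac{U(\Theta)}n,\qquad U(\Theta)=\frac1n\sum_{x\in\Theta}\sum_{y\ne x}(x-y)^2B^*(\lambda_{xy}). \tag{1.3}$$

The factors $1/L$ and $1/n$ arise because each parameter value is given one competitor, chosen before the data are seen. We ask how far these factors can be improved. Our method chooses the competitor from the data.

Section II treats finite sets of arbitrary signals. It shows that $B(\Theta)$ is close to $U(\Theta)$ whenever the signals can be identified reliably at half amplitude. This condition holds automatically if the minimax risk is small relative to the squared spacing of $\Theta$.

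Section III gives two computable lower bounds for the location model, and a companion upper bound for pulses of duration at most $L$. Section IV shows that every pulse satisfies

$$B(L)\ge c\,J(L)^{2/3},\qquad J(L)=\int_0^L\Big(1-\frac hL\Big)h^2B^*(\lambda(h))\,dh, \tag{1.4}$$

with an absolute constant $c>0$. Apart from the constant and the triangular weight, the divisor $L$ in (1.2) can therefore be replaced by the root mean square error $\sqrt{B(L)}$. We also show that $h^2$ is the highest power of the lag for which an inequality of this kind holds. Section V contains numerical examples, and Section VI contains the proofs.

The standard bounds built from pairwise tests are those of Ziv and Zakai [16], Chazan, Zakai, and Ziv [8], and Bellini and Tartara [5], extended to general priors by Bell *et al.* [4]. Up to an absolute constant, our Theorem 4.1 implies the Bellini–Tartara bound, which contains that of [8]. It can exceed that bound by an arbitrarily large factor. Sums of pairwise errors over sidelobes are used as approximations in the method of interval errors [15], [1], [13]. Theorems 3.1 and 4.1 turn such sums into lower bounds for all estimators.

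In coding theory, it is classical that the union bound has the correct exponent for orthogonal signals at rates below one quarter of capacity [11]. Reverse union bounds for other signal sets have been based on probabilities involving triples of signals, or on the distance distribution [14], [9], [2], [3]. Theorem 2.1 uses only the error probability at half amplitude, and it controls the ratio to the union bound as well as the exponent.

The closest antecedent of the power $2/3$ is due to Burnashev [7]. He showed that the best signal family of energy $Q$ has risk $e^{-Q/6+o(Q)}$, whereas $B^*(\sqrt{Q/2})=e^{-Q/4+o(Q)}$; see also [12]. That result depends on the energy alone, while (1.4) uses the whole correlation function of the given pulse.

*Position Relative to the Threshold:* Halving the amplitude costs 6 dB. Theorem 2.1 thus says that two-point risks add from 6 dB above the level at which identification becomes reliable, for every finite signal set. Theorem 2.3 shows that no smaller margin suffices.

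## II. The Finite Parameter Space

In this section the signals $s_x$, $x\in\Theta$, are arbitrary. Let $\epsilon_\rho(\Theta)$ be the minimax probability of error for identifying $x$ when $\rho s_x$ is sent, with randomized rules allowed. Write $\epsilon(\Theta)=\epsilon_{1/2}(\Theta)$. Every identification rule gives an upper bound on this quantity. For example, maximum likelihood gives

$$\epsilon(\Theta)\le\max_x\sum_{y\ne x}\Phi(-\lambda_{xy}/2). \tag{2.1}$$

Let $P(\Theta)$ be the least average probability of error at full amplitude. Its union bound is $U_0(\Theta)=n^{-1}\sum_x\sum_{y\ne x}\Phi(-\lambda_{xy})$.

*Theorem 2.1:* For every finite signal family,

$$(1-4\epsilon(\Theta))\,U(\Theta)\le B(\Theta)\le U(\Theta) \tag{2.2}$$

and

$$(1-4\epsilon(\Theta))\,U_0(\Theta)\le P(\Theta)\le U_0(\Theta). \tag{2.3}$$

Half amplitude enters for a geometric reason. The values $x$ and $y$ are confused when the record looks like $(s_x+s_y)/2$ plus noise. Subtracting $s_y/2$ then leaves $s_x/2$ plus noise, from which $x$ can be identified. So $y$ can find its competitor from the data.

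For squared error, a small risk at full amplitude already forces $\epsilon(\Theta)$ to be small. Call a set *$\delta$-separated* if its distinct points are at least $\delta$ apart.

*Theorem 2.2:* Let $\Theta$ be finite and $\delta$-separated, and put $\eta=M(\Theta)/\delta^2$. Then $\epsilon(\Theta)\le105\,\eta^{2/27}$. Consequently,

$$(1-420\,\eta^{2/27})\,U(\Theta)\le B(\Theta)\le U(\Theta). \tag{2.4}$$

Thus $B(\Theta)/U(\Theta)\to1$ as $\eta\to0$, uniformly in the number of signals, their energies, and their correlations. The interest of (2.4) lies in this uniformity. For numerical work, (2.1) and (2.2) are far more useful.

*Theorem 2.3:* For every $\rho\in(1/2,1]$ there is a sequence of discretized models with

$$\epsilon_\rho(\Theta)\to0,\qquad B(\Theta)/U(\Theta)\to0,\qquad P(\Theta)/U_0(\Theta)\to0 .$$

Hence Theorem 2.1 fails for every amplitude above one half, whatever constant replaces 4. The case $\rho=1$ also shows that Theorem 2.2 has no analogue for error probability: a small probability of error does not make the union bound accurate.

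## III. Computable Bounds for the Location Model

For a finite set of lags $H\subset[-L,L]$, put

$$\Sigma(H)=\sum_{h\in H}\Big(1-\frac{|h|}L\Big)h^2B^*(\lambda(h)).$$

As in Section II, $\epsilon(H)$ refers to the signals $s_h$, $h\in H$.

*Theorem 3.1:* For every pulse and every finite $H\subset[-L,L]$,

$$B(L)\ge(1-4\epsilon(H))\,\Sigma(H). \tag{3.1}$$

A natural choice of $H$ is the set of positions of the main sidelobes of the correlation function, with both signs. The next bound requires no choice. Let

$$D(a)=\int_0^Le^{-a\lambda^2(h)}\,dh .$$

*Theorem 3.2:* For every pulse,

$$B(L)\ge\frac{J(L)}{4D(1/8)}. \tag{3.2}$$

If the pulse is supported in $[0,W]$ with $W\le L$, then

$$M(L)\le\frac{16}{D(4)}\int_0^Lh^2B^*(\lambda(h))\,dh. \tag{3.3}$$

The integral in (3.3) is exactly the one in (1.2). If $W\le L/2$, then $\lambda$ is constant on $[L/2,L]$ and this integral is at most $6J(L)$. In that case the two bounds determine both $B(L)$ and $M(L)$ within the factor $384\,D(1/8)/D(4)$. When this ratio stays bounded, the Brown–Liu integral gives the correct order of the risk once $L$ is replaced by the effective width $D(1/8)$. We do not claim that the constants $1/8$ and $4$ are optimal.

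## IV. Bounds in Terms of Two-Point Risks Alone

Theorem 2.2 removes the half-amplitude quantity from Theorem 3.1.

*Theorem 4.1:* For every pulse, every $\delta>0$, and every $\delta$-separated $H\subset(0,L]$,

$$B(L)\ge\min\{10^{-40}\delta^2,\ \Sigma(H)/4\}. \tag{4.1}$$

*Corollary 4.2:* For every pulse and every $L$,

$$B(L)\ge10^{-14}J(L)^{2/3}. \tag{4.2}$$

These constants have not been optimized and are too small for numerical use. They do not depend on the pulse, on $L$, or on $\sigma$.

To see how far (4.2) can be pushed, define for $p>0$

$$J_p(L)=\int_0^L\Big(1-\frac hL\Big)h^{p-1}B^*(\lambda(h))\,dh .$$

By rescaling time, the only power of $J_p$ that can give a universal lower bound on $B$ is $J_p^{2/p}$. Within a factor of two, $J_2$ is the Chazan–Zakai–Ziv bound, and $J_3=J$.

*Theorem 4.3:* There is a constant $c_p>0$ such that $B(L)\ge c_pJ_p(L)^{2/p}$ for all pulses and all $L$ if and only if $p\le3$. For $p>3$ the inequality fails even for rectangular pulses, and even with $M(L)$ in place of $B(L)$.

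For comparison with earlier work, write the Bellini–Tartara bound [5] as

$$B_{\rm BT}(L)=\int_0^Lh\max_{h\le u\le L}\Big[\Big(1-\frac uL\Big)\Phi(-\lambda(u))\Big]dh .$$

Let $A(L)$ be the supremum of $\min\{\delta^2,\Sigma(H)\}$ over the pairs $(\delta,H)$ allowed in Theorem 4.1. That theorem gives $B(L)\ge10^{-40}A(L)$.

*Theorem 4.4:* For every pulse, $A(L)\ge B_{\rm BT}(L)/9$. Over rectangular pulses and lengths $L$, the ratio $A(L)/B_{\rm BT}(L)$ is unbounded.

## V. Numerical Examples

In the discretized model,

$$U(\Theta)=\tfrac16n(n^2-1)W^2B^*\big(\sqrt{Q/2}\big),$$

and the bound of [6, Theorem 3.1] equals $2U(\Theta)/n$. Table I compares that bound with (2.2), using (2.1) to bound $\epsilon$. The last column does not use orthogonality. It holds for any $n$ signals with all $\lambda_{xy}\ge\sqrt{Q/2}$, $x\ne y$.

**TABLE I.** Lower bounds as fractions of the upper bound $U(\Theta)$

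| $Q$ | $n$ | [6, Theorem 3.1] | Theorem 2.1 |
|---|---|---|---|
| 72 | 10 | 0.2 | 0.951 |
| 128 | 100 | 0.02 | 0.987 |
| 128 | 1000 | 0.002 | 0.873 |
| 200 | 10000 | 0.0002 | 0.988 |

For a rectangular pulse of width $W\le L$, we have $\lambda^2(h)=(Q/2)\min\{|h|/W,1\}$. Then (3.2) gives

$$B(L)\ge\frac{(L^3-4W^3)\,B^*(\sqrt{Q/2})}{48\,(16W/Q+Le^{-Q/16})}. \tag{5.1}$$

Take $W=1$, $Q=128$, and $L=10^6$. By [6, Theorem 2.4 and Table I], $0.77\le B^*(8)/\Phi(-8)\le\pi/4$. The bound (1.2) is below $1.7\times10^{-4}$, and $B_{\rm BT}(L)$ is below $2.9\times10^{-4}$. The bound (5.1) exceeds $2.9\times10^{-2}$.

## VI. Proofs

Put $v_x=s_x/\sigma$. In an orthonormal basis the observation is $z=v_x+N$, where $N$ has independent standard normal coordinates. Inner products with $z$ are almost surely convergent series, which provides jointly measurable versions of the functions below. For finite $\Theta$, sufficiency lets us work in the finite-dimensional span of the signals.

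Let $E_\varnothing$ denote expectation under noise alone. The likelihood ratios at full and half amplitude are

$$f_x(z)=e^{\langle z,v_x\rangle-\|v_x\|^2/2},\qquad g_x(z)=e^{\langle z,v_x\rangle/2-\|v_x\|^2/8}.$$

We use two elementary facts. For every real $t$,

$$f_x(x-t)^2+f_y(y-t)^2\ge(x-y)^2\frac{f_xf_y}{f_x+f_y}, \tag{6.1}$$

where the argument $z$ is suppressed. Also, at $z=(v_x+v_y)/2+N$,

$$\log(f_u/f_x)=\langle N,v_u-v_x\rangle-(\lambda_{ux}^2+\lambda_{uy}^2-\lambda_{xy}^2). \tag{6.2}$$

*Lemma 6.1:* Fix $x,y$. Let $\psi$ be $f_xf_y/(f_x+f_y)$ or $\min(f_x,f_y)$, so that $E_\varnothing\psi$ is $2B^*(\lambda_{xy})$ or $2\Phi(-\lambda_{xy})$, respectively. Let $(v_x+v_y)/2+N'$ have density $\psi/E_\varnothing\psi$ with respect to the noise law. Then, for convex sets $C$ and nonnegative convex functions $F$,

$$\Pr(N'\notin C)\le2\Pr(N\notin C),\qquad EF(N')\le EF(N). \tag{6.3}$$

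Only convexity along lines parallel to $v_x-v_y$ is needed.

*Proof:* If $v_x=v_y$, then $N'$ has the law of $N$. Otherwise let $e$ be the unit vector along $v_x-v_y$, and put $\lambda=\lambda_{xy}$ and $t=\langle z-(v_x+v_y)/2,e\rangle$. Then $\psi=\sqrt{f_xf_y}\,\omega(t)$, where $\omega(t)$ is $1/(2\cosh\lambda t)$ or $e^{-\lambda|t|}$. The factor $\sqrt{f_xf_y}$ is proportional to the likelihood ratio of the midpoint signal.

Hence we can write $N=Ze+N_\perp$ and $N'=Z'e+N_\perp$, with $Z,Z'$ independent of $N_\perp$. Here $Z$ is standard normal, and $Z'$ has density proportional to $\phi\omega$. Since $\omega$ is even and decreasing in $|t|$, we may couple them so that $|Z'|\le|Z|$.

Then $N'$ lies on the segment between $N_\perp+Ze$ and $N_\perp-Ze$, both of which have the law of $N$. This gives the first inequality. The second follows because $Z$ and $Z'$ are symmetric and $F(N_\perp+te)+F(N_\perp-te)$ is nondecreasing in $|t|$. □

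*Proof of Theorem 2.1:* The formula for the posterior variance, as in [6, (6.4)], gives

$$nB(\Theta)=\frac12\sum_{x\ne y}(x-y)^2E_\varnothing\frac{f_xf_y}{\sum_uf_u}\le nU(\Theta).$$

Here and below, sums are over ordered pairs.

For the lower bound put $w_{xy}=(x-y)^2B^*(\lambda_{xy})$. For each $y$, let $\Delta_y(z)$ be the smallest $x\ne y$ that maximizes $w_{xy}g_x(z)$. Its decision regions are defined by linear inequalities, so they are convex. It is a Bayes rule at half amplitude for the prior proportional to $w_{\cdot y}$. Therefore its errors $e_{xy}=\Pr\{\Delta_y(v_x/2+N)\ne x\}$ satisfy

$$\sum_{x\ne y}w_{xy}e_{xy}\le\epsilon(\Theta)\sum_{x\ne y}w_{xy}\qquad\text{for each fixed }y. \tag{6.4}$$

Say that $x$ and $y$ are *partners* on the event

$$C_{xy}=\{z:\ \Delta_y(z-v_y/2)=x,\ \ \Delta_x(z-v_x/2)=y\}.$$

At each $z$, every point has at most one partner. By (6.1), any estimator $\tilde\theta$ therefore satisfies

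$$\sum_x(x-\tilde\theta)^2f_x\ge\frac12\sum_{x\ne y}1_{C_{xy}}(x-y)^2\frac{f_xf_y}{f_x+f_y}.$$

Take $E_\varnothing$ and apply Lemma 6.1 to each term. At $z=(v_x+v_y)/2+N'$, the event $C_{xy}$ says that $\Delta_y(v_x/2+N')=x$ and $\Delta_x(v_y/2+N')=y$. By (6.3), its probability is at least $1-2e_{xy}-2e_{yx}$. Using (6.4) and the symmetry of $w$, we obtain

$$nB(\Theta)\ge\sum_{x\ne y}w_{xy}(1-2e_{xy}-2e_{yx})\ge(1-4\epsilon(\Theta))\,nU(\Theta).$$

In (2.3), the upper bound is the union bound. For the lower bound, repeat the argument with $w_{xy}=\Phi(-\lambda_{xy})$. Replace (6.1) by $f_x1_{\{t\ne x\}}+f_y1_{\{t\ne y\}}\ge\min(f_x,f_y)$. □

The next lemma lets a procedure designed for full amplitude run on a half-amplitude observation. Its proof combines Girsanov's theorem with the filtering identity that underlies Duncan's theorem [10].

*Lemma 6.2:* Given $k$ vectors $v_x\in\mathbb R^d$, there is a randomized map $\mathcal A:\mathbb R^d\to\mathbb R^d$ such that, for each $x$ and each Borel set $C$,

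$$\Pr\{\mathcal A(v_x/2+N)\in C\}\le\big(k^3\Pr\{v_x+N\in C\}^2\big)^{1/27}. \tag{6.5}$$

*Proof:* Given the input $z$, let $Y_t$, $0\le t\le1$, be $tz$ plus an independent Brownian bridge. Let $\pi_y(t)$ be probabilities proportional to $\exp(\langle Y_t,v_y\rangle/2-t\|v_y\|^2/8)$. Define

$$\bar v_t=\sum_y\pi_y(t)v_y,\qquad \mathcal A(z)=z+\frac12\int_0^1\bar v_t\,dt .$$

This construction does not use $x$.

Now let $z=v_x/2+N$. Then $Y_t=tv_x/2+b_t$ for a standard Brownian motion $b$. Put

$$u_t=\frac{v_x-\bar v_t}2,\qquad X=\int_0^1\langle u_t,db_t\rangle,\qquad V=\int_0^1\|u_t\|^2dt,\qquad\Lambda=e^{X-V/2}.$$

The process $u$ is bounded and adapted, and $\mathcal A(z)=v_x+b_1-\int_0^1u_t\,dt$. Girsanov's theorem gives

$$E\big[\Lambda1_{\{\mathcal A(z)\in C\}}\big]=\Pr\{v_x+N\in C\}. \tag{6.6}$$

By Itô's formula,

$$d\log\pi_x=\tfrac12\langle v_x-\bar v_t,dY_t\rangle-\tfrac18(\|v_x\|^2-\|\bar v_t\|^2)\,dt=\langle u_t,db_t\rangle+\tfrac12\|u_t\|^2dt .$$

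Since $\pi_x(0)=1/k$ and $\pi_x(1)\le1$, it follows that $X+V/2\le\log k$. Now

$$\Lambda^{-2/25}=e^{-X/5-V/50}\,e^{(3/25)(X+V/2)},$$

and the first factor has mean one. Hence $E\Lambda^{-2/25}\le k^{3/25}$. Hölder's inequality gives

$$\Pr\{\mathcal A(z)\in C\}\le\big(E\Lambda1_{\{\mathcal A(z)\in C\}}\big)^{2/27}\big(E\Lambda^{-2/25}\big)^{25/27}.$$

Together with (6.6), this proves (6.5). □

*Proof of Theorem 2.2:* Rescale so that $\delta=1$. Fix $\eta'>\eta$ and an estimator $\tilde\theta$ whose risk is at most $\eta'$ throughout $\Theta$. We construct an identification rule at half amplitude.

A *window of level $j$* is an interval $[c-2^j,c+2^j)$ with $c\in2^j\mathbb Z$. Every point lies in two windows of each level. For $j\ge-1$, a window contains at most $2^{j+1}$ points of $\Theta$. For each window $I$ that meets $\Theta$, let $\mathcal A_I$ be the map of Lemma 6.2 for the signals indexed by $\Theta\cap I$, acting in the span of all the signals. Put $t_I=\tilde\theta(\mathcal A_I(z))$.

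Start from a window of nonnegative level that contains $\Theta$. From a window $I$ of level $j\ge0$, move to a window of level $j-1$ whose center is nearest to $t_I$. At level $-1$, report the point of $\Theta$ in the window. If a window misses $\Theta$, stop and report any point.

Suppose that $z=v_x/2+N$. If $x\in I$ and $|t_I-x|<2^{j-2}$, then the next window contains $x$, because its center is within $2^{j-2}$ of $t_I$. So the rule can err only if $|t_I-x|\ge2^{j-2}$ for some window $I\ni x$ of some level $j\ge0$.

For a fixed such window, Chebyshev's inequality and (6.5) bound the probability of this event by

$$\big(2^{3(j+1)}(\eta'2^{4-2j})^2\big)^{1/27}=2^{(11-j)/27}(\eta')^{2/27}.$$

Summing over the two windows at each level gives

$$\epsilon(\Theta)\le\frac{2\cdot2^{11/27}}{1-2^{-1/27}}(\eta')^{2/27}\le105\,(\eta')^{2/27}.$$

Let $\eta'\downarrow\eta$ and apply Theorem 2.1. □

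*Proof of Theorem 2.3:* We use the classical bound for orthogonal signals [11]. Let $X\sim N(\rho\sqrt Q,1)$ be the matched filter output for the true signal. For $0\le t\le1$, the maximum likelihood error is at most $E[n\Phi(-X)]^t$. Apply $\Phi(-X)\le e^{a^2/2-aX}$ with $a=\rho\sqrt Q/(1+t)$ to get

$$\epsilon_\rho(\Theta)\le n^t\exp\Big(-\frac{t\rho^2Q}{2(1+t)}\Big). \tag{6.7}$$

Choose $r$ with $1/8<r<\rho^2/2$. Put $n=\lceil e^{rQ}\rceil$ and let $Q\to\infty$. For small $t>0$, (6.7) tends to zero.

Next, $U_0(\Theta)=(n-1)\Phi(-\sqrt{Q/2})=ne^{-Q/4+o(Q)}$. Applying (6.7) at full amplitude gives

$$\frac1Q\log\frac{P(\Theta)}{U_0(\Theta)}\le(1-t)\Big(\frac1{4(1+t)}-r\Big)+o(1).$$

The main term is negative for $t<1$ close to 1.

Finally, $B(\Theta)\le(n-1)^2W^2P(\Theta)$, while (1.1) gives $U(\Theta)\ge n(n+1)W^2U_0(\Theta)/12$. Hence $B/U\le12P/U_0\to0$. □

*Proof of Theorem 3.1:* Put $w_h=(L-|h|)h^2B^*(\lambda(h))$. Discard lags of weight zero, which cannot increase $\epsilon(H)$. Define

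$$h^+(x)=\arg\max_{h\in H}w_h\,g_{x+h}(z-v_x/2),\qquad h^-(y)=\arg\max_{h\in H}w_h\,g_{y-h}(z-v_y/2),$$

with ties resolved in favor of the smallest $h$.

These are half-amplitude Bayes rules for the families indexed by $x+H$ and $y-H$, applied to translated observations. Both families are isometric to the family indexed by $H$. The error probabilities $e_h^\pm$ of the two Bayes rules therefore do not depend on $x$ or $y$, and

$$\sum_hw_he_h^\pm\le\epsilon(H)\sum_hw_h.$$

Let $\chi(x,h)$ indicate that $x,x+h\in[0,L]$ and $h^+(x)=h^-(x+h)=h$. Then $\sum_h\chi(x,h)\le1$ and $\sum_h\chi(y-h,h)\le1$. By (6.1),

$$2\int_0^L(x-\tilde\theta)^2f_x\,dx\ge\sum_hh^2\int\chi(x,h)\frac{f_xf_{x+h}}{f_x+f_{x+h}}\,dx .$$

Take $E_\varnothing$ and use Lemma 6.1 as in the proof of Theorem 2.1. This gives

$$LB(L)\ge\sum_hw_h(1-2e_h^+-2e_h^-)\ge(1-4\epsilon(H))\,L\,\Sigma(H). \qquad\square$$

*Proof of (3.2):* We replace partners by a symmetric weight on pairs, using a minimum as in the Metropolis–Hastings rule. For $x,y\in[0,L]$ put

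$$p(x\mid y)=\frac{\sqrt{f_x}\,e^{\lambda_{xy}^2/2}}{\int_0^L\sqrt{f_u}\,e^{\lambda_{uy}^2/2}\,du},\qquad k(x,y)=\min\{p(x\mid y),p(y\mid x)\}.$$

Then $k$ is symmetric and $\int_0^Lk(x,y)\,dy\le1$. By (6.1),

$$\int_0^L(x-\tilde\theta)^2f_x\,dx\ge\frac12\iint k(x,y)(x-y)^2\frac{f_xf_y}{f_x+f_y}\,dx\,dy .$$

At $z=(v_x+v_y)/2+N'$, identity (6.2) gives $1/p(x\mid y)=T_x(N')$, where

$$T_x(N)=\int_0^L\exp\big(\tfrac12\langle N,v_u-v_x\rangle-\tfrac12\lambda_{ux}^2\big)\,du .$$

Hence, with $N'$ as in Lemma 6.1 for each pair,

$$LB(L)\ge\iint(x-y)^2B^*(\lambda_{xy})\,E\frac1{\max\{T_x(N'),T_y(N')\}}\,dx\,dy. \tag{6.8}$$

The function $T_x$ is log-convex, so $\sqrt{T_x}$ is convex. By Jensen's inequality for $r\mapsto r^{-2}$ and by (6.3), the expectation in (6.8) is at least $\big(E\sqrt{T_x(N)}+E\sqrt{T_y(N)}\big)^{-2}$. We claim that

$$\big(E\sqrt{T_x(N)}\big)^2\le2D(1/8),\qquad0\le x\le L. \tag{6.9}$$

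Given this, the expectation is at least $1/(8D(1/8))$. Since $\iint(x-y)^2B^*(\lambda_{xy})\,dx\,dy=2LJ(L)$, inequality (3.2) follows.

To prove (6.9), let $G=\int_0^Lg_u\,du$ and $K=\int_{x-L}^{x+L}\sqrt{g_w}\,dw$. Then $E\sqrt{T_x(N)}=E_\varnothing\sqrt{g_xG}$. By the Cauchy–Schwarz inequality,

$$\big(E_\varnothing\sqrt{g_xG}\big)^2\le E_\varnothing\big[\sqrt{g_x}\,K\big]\;E_\varnothing\big[\sqrt{g_x}\,G/K\big].$$

The first factor equals $2D(1/8)$, because $E_\varnothing\sqrt{g_xg_w}=e^{-\lambda_{xw}^2/8}$.

For the second factor, note that $K\ge\int_{x+u-L}^{x+u}\sqrt{g_w}\,dw$ whenever $0\le u\le L$. Under noise alone the process $(g_w)$ is stationary. Shifting its index by $-u$ gives

$$\int_0^LE_\varnothing\frac{g_u\sqrt{g_x}}K\,du\le\int_0^LE_\varnothing\frac{g_0\sqrt{g_{x-u}}}{\int_{x-L}^x\sqrt{g_w}\,dw}\,du=E_\varnothing g_0=1. \qquad\square$$

*Proof of (3.3):* Keep the record on $[0,2L)$ and regard this interval as a circle. In this proof, $v_u$ denotes the cyclic shift by $u$. It is the true signal when $0\le u\le L$. Since $W\le L$, the function $\lambda$ is unchanged on $[-L,L]$, and we extend it periodically.

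Let $F=\int f_u\,du$ over the circle. Draw $y$ with density $f_y/F$ and report a nearest point of the arc $[0,L]$. If $x$ is the true value, the error is at most twice the circular distance from $y$ to $x$. So the risk at $x$ is at most

$$4\int_{-L}^Lh^2E_\varnothing\frac{f_xf_{x+h}}F\,dh=8\int_{-L}^Lh^2B^*(\lambda(h))\,E\frac{f_x+f_{x+h}}F\,dh. \tag{6.10}$$

The last expectation is taken at $z=(v_x+v_{x+h})/2+N'$.

On $[-L,L]$ define the even density $\nu(u)=e^{-4\lambda^2(u)}/(2D(4))$, and put

$$a=\int\lambda^2(u)\nu(u)\,du,\qquad\xi=\int(v_{x+u}-v_x)\nu(u)\,du .$$

Then $\|\xi\|^2\le4a$. In a Hilbert space, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides. For $v_0,v_u,v_{h+u},v_h$ this says

$$\lambda^2(h+u)+\lambda^2(h-u)\le2\lambda^2(h)+2\lambda^2(u).$$

Combining this with Jensen's inequality and (6.2), we get

$$\log\frac F{f_x}\ge\int\nu(u)\log\frac{f_{x+u}}{f_x\,\nu(u)}\,du\ge\langle N',\xi\rangle-2a+4a+\log(2D(4)).$$

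By (6.3), $Ee^{-\langle N',\xi\rangle}\le e^{\|\xi\|^2/2}\le e^{2a}$. Hence $E[f_x/F]\le1/(2D(4))$. By symmetry the same bound holds for $f_{x+h}/F$. Substitution in (6.10) proves (3.3). □

*Proof of Theorem 4.1:* We first show that $M(L/2)\le2B(L)$. For $\theta\in[0,L/2]$, delay the record by an independent uniform $u\in[0,L/2]$, apply the Bayes estimator for $[0,L]$, and subtract $u$. The resulting risk is the average of that estimator's risk over $[\theta,\theta+L/2]$, which is at most $2B(L)$.

Suppose that $B(L)<10^{-40}\delta^2$. Split $H$ into $H_1=H\cap(0,L/2]$ and $H_2=H\cap(L/2,L]$. By shift invariance, each nonempty part has $M(H_i)\le2B(L)$. Theorem 2.2 gives

$$\epsilon(H_i)\le105\,(2\cdot10^{-40})^{2/27}<1/8 .$$

Theorem 3.1 now yields $B(L)\ge\frac12\max_i\Sigma(H_i)\ge\Sigma(H)/4$. □

*Proof of Corollary 4.2:* The average of $\Sigma\big((t+\delta\mathbb Z)\cap(0,L]\big)$ over $0\le t<\delta$ is $J(L)/\delta$. So for every $\delta>0$ there is a $\delta$-separated $H$ with

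$$\Sigma(H)\ge J(L)/\delta. \tag{6.11}$$

Taking $\delta^3=10^{40}J(L)/4$ in (4.1) gives $B(L)\ge(10^{-40}/16)^{1/3}J(L)^{2/3}$, which implies (4.2). □

*Proof of Theorem 4.3:* Let $p\le3$. Split the integral at $r=J^{1/3}$ and use $B^*\le1/4$. This gives

$$J_p\le\frac{r^p}{4p}+r^{p-3}J=\Big(1+\frac1{4p}\Big)J^{p/3},$$

so Corollary 4.2 applies.

For $p>3$, take the rectangular pulse of height $\sigma$ and width $W=Q$. Then $\lambda^2(h)=\min(|h|,Q)/2$. Put $\beta=B^*(\sqrt{Q/2})$ and $L=\beta^{-1/3}$, and let $Q\to\infty$. Eventually $L\ge2W$.

Since $B^*(\lambda)\le e^{-\lambda^2/2}$, the integral in (3.3) is at most $\int_0^\infty h^2e^{-h/4}dh+1/3$. Also $D(4)\ge\int_0^1e^{-2h}dh$. Hence $M(L)$ stays bounded. On the other hand,

$$J_p(L)\ge L^{p-3}\int_{1/2}^1(1-t)t^{p-1}dt\to\infty. \qquad\square$$

*Proof of Theorem 4.4:* The number $A=A(L)$ is positive, and it is finite by Theorem 4.1. Take $\delta^2=2A$. By the definition of $A$, every $\delta$-separated $H\subset(0,L]$ has $\Sigma(H)\le A$.

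Let $a(u)=(1-u/L)\Phi(-\lambda(u))$. For each $j\ge0$ with $2^j\delta\le L$, let $h_j$ maximize $a$ on $[2^j\delta,2^{j+1}\delta]\cap(0,L]$. Then

$$\max_{h\le u\le L}a(u)\le\tfrac12 1_{\{h\le\delta\}}+\sum_ja(h_j)1_{\{h\le2h_j\}}.$$

Multiplying by $h$ and integrating gives $B_{\rm BT}\le\delta^2/4+2\sum_jh_j^2a(h_j)$. The points $h_j$ with even $j$ are $\delta$-separated, and so are those with odd $j$. By (1.1), $B_{\rm BT}\le A/2+8A\le9A$.

For the second claim, use the pulse of the preceding proof with $L=\beta^{-1/2}$. Now $a$ is decreasing, so

$$B_{\rm BT}(L)\le\int_0^\infty he^{-h/4}dh+\beta L^2=17 .$$

Meanwhile $J(L)\ge(11/192)\beta L^3\to\infty$. Finally, (6.11) with $\delta=J(L)^{1/3}$ gives $A(L)\ge J(L)^{2/3}$. □
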